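# Detection Limits in the Principal Eigenspace of a Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spectral methods for subgraph detection reduce a graph to a few eigenpairs of its residuals matrix, and then search the eigenvector entries for an anomaly. We ask whether any such search can find a signal that the largest eigenvalue misses. For a clique planted in the Erdős–Rényi graph $G(N,1/2)$, the answer is no. If the clique has at most $(1-\delta)\sqrt N$ vertices, then no test based on $N^{1/4-\varepsilon}$ eigenpairs from each end of the spectrum asymptotically outperforms guessing. This holds with unlimited computation and with up to $N^{\varepsilon/400}$ bits of precision. The threshold $\sqrt N$ is sharp, and is the point at which signal power equals noise power. The same limit applies to the complete record of any Krylov method with random starting vectors, $N^{1/2-\varepsilon}$ matrix–vector products and a stretched-exponentially small backward error. There the exponent $1/2$ is optimal as well. For Gaussian edge weights and subgraph sizes between $\log^8N$ and $(1-\delta)\sqrt N$, we also determine the number of eigenvectors needed for reliable detection, including its leading constant.

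**Index Terms**—Graph theory, signal detection theory, spectral analysis, planted clique, Lanczos method.

## I. Introduction

A graph that is too large to search directly is often studied through a low-dimensional summary. Miller, Beard, Wolfe and Bliss [1] built a framework for anomalous subgraph detection on one such summary, the principal eigenspace of the residuals matrix. They proposed the spectral norm as the measure of signal and noise power. To reach weaker signals, they developed statistics of the eigenvector entries, including a chi-squared statistic and eigenvector $L_1$ norms.

This leaves a basic question about the framework. The spectral norm determines when an eigenvalue separates from the background. Does it also determine what can be detected in the principal eigenspace? Below the separation threshold, each leading eigenvector is still biased toward the subgraph. There is no evident reason why a nonlinear statistic, or an exhaustive search over vertex subsets, should be unable to use this bias.

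We answer the question for the standard benchmark, a clique in $G(N,1/2)$ with known expected value. For up to $N^{1/4-\varepsilon}$ eigenpairs, known to high but finite precision, the threshold over *all* tests is a signal-to-noise ratio of exactly 1. The bound uses no complexity assumption and places no continuity requirement on the test. It follows from a stronger statement about every vector that a randomly started eigensolver computes in $N^{1/2-\varepsilon}$ iterations.

The bias does become usable when enough eigenvectors are pooled. With Gaussian edge weights we locate this transition exactly. For a subgraph on $k$ vertices, with $\log^8N\le k=o(\sqrt N)$, it occurs at $(1+o(1))(N/k)\log(N/k)$ eigenvectors. We do not determine the corresponding number for unweighted graphs.

Section II defines the problem, and Section III reviews earlier results. Section IV states the detection limits, and Section V applies them to specific algorithms. Section VI lists open problems. The proofs are in the appendices.

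## II. Problem Model

### A. Definitions and Notation

The vertex set is $V=\{1,\dots,N\}$ and the adjacency matrix is $A$. There are no self-loops. The residuals matrix is $B=A-\mathbb E_0[A]$, where $\mathbb E_0$ is expectation under $G(N,1/2)$. The matrix $X=2B$ has entries $\pm1$ off the diagonal.

We write $|x|$ for the Euclidean norm, $\|Y\|$ for the spectral norm and $\|Y\|_F$ for the Frobenius norm. Row $a$ of $Y$ is $Y_a$, and $Y_I$ consists of the rows in $I$. On symmetric matrices we use the inner product $\langle Y,Y'\rangle=\frac12\operatorname{tr}(YY')$, with norm $|Y|$. Its orthonormal coordinates $Y_e$ are $Y_{ab}$ for $a<b$, and $Y_{aa}/\sqrt2$. A standard Gaussian vector $W$ in this space is a matrix from the Gaussian orthogonal ensemble (GOE).

Limits are taken as $N\to\infty$. Positive constants $c$ and $C$ may depend on the fixed parameters of a theorem.

### B. The Detection Problem

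The hypotheses are

$$
\begin{cases}
\mathcal H_0: & \text{the graph is } G(N,1/2),\\
\mathcal H_1: & \text{the graph is the union of } G(N,1/2) \text{ and a clique on } S,
\end{cases}
$$

where $S$ is a uniformly random set of $k\ge2$ vertices. In the metric of [1], the signal power is $k-1$ and the noise power is $(1+o(1))\sqrt N$. We put

$$\theta=k/\sqrt N,\qquad v=\mathbf 1_S/\sqrt k,\qquad H=\mathbf 1_S\mathbf 1_S^T=kvv^T .$$

An observation is *uninformative* if the total variation distance between its laws under the two hypotheses tends to 0. In that case the two error probabilities of every test sum to at least $1-o(1)$. A test is *reliable* if both error probabilities tend to 0. We say that *identification fails* if, for each fixed $\alpha>0$, every $k$-set computed from the observation contains at least $\alpha k$ vertices of $S$ with probability $o(1)$.

### C. Krylov Methods

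A *Krylov method* with $K$ products builds orthonormal vectors $w_1,\dots,w_{2K}$. Step $t$ has three parts.

1. Draw $w_{2t-1}$ uniformly among the unit vectors orthogonal to $w_1,\dots,w_{2t-2}$.
2. Choose a unit query $q_t$ in the span of $w_1,\dots,w_{2t-1}$, orthogonal to the earlier queries. Its coefficients in this basis may depend on internal randomness and on the coefficients of all earlier queries and responses.
3. Multiply the input matrix by $q_t$. Orthogonalize the response against the current basis to obtain $w_{2t}$.

The *record* consists of all the vectors and coefficients. After Gram–Schmidt orthogonalization, power iteration, subspace iteration, and block or restarted Lanczos iteration have this form when their starting vectors are uniformly random. A test may process the record in any way.

## III. Related Work

Alon, Krivelevich and Sudakov [2] recovered cliques of size $C\sqrt N$ from one eigenvector. The location of the eigenvalue transition is known [3]: if a Wigner matrix with bounded entries of unit variance is perturbed by $\theta\sqrt Nvv^T$, its largest eigenvalue, divided by $\sqrt N$, tends to $2$ for $\theta\le1$ and to $\theta+1/\theta$ for $\theta>1$. Nadakuditi [4] used this transition to describe the failure of principal eigenvector methods for planted cliques. These results concern particular statistics.

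Montanari, Reichman and Zeitouni [5] treated all functions of the *eigenvalues* in Gaussian noise. For $\theta\le1-\delta$, the likelihood ratio of the spectrum of $H+W$ against that of $W$ has bounded second moment, so no eigenvalue test is reliable. Their argument relies on rotational invariance and discards the eigenvectors. The distinction matters, as Chen and Li [6] show that low-degree hardness can exclude eigenvalue tests without excluding eigenvector tests.

For eigenvectors of non-Gaussian Wigner matrices, universality is known for collections of entries and projections [7]–[9], and for extreme entries [10], [11]. Such results do not control an arbitrary function of all entries of many eigenvectors, which is what a detection limit requires.

Our proofs use several established ideas. Gaussian conditioning under adaptive matrix–vector queries appears in the lower bounds of Simchowitz, El Alaoui and Recht [12]. Exponential tilting followed by Fourier inversion is used by Barvinok and Hartigan [13] to count lattice points. We use lattice Gaussians in the manner of Banaszczyk [14]. The truncated second moment argument in Appendix D follows Butucea and Ingster [15].

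## IV. Detection Limits

### A. Krylov Records

Some limit on precision is necessary. One exact product with a generic real vector determines a $\pm1$ matrix. Likewise, if the characteristic polynomial of $B$ is irreducible, one exact eigenpair determines all the others by Galois conjugation. For Krylov methods we model finite precision by a backward error: the input is $X+\sigma W$, with $W$ independent of $X$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/10)$. Let $k\le(1-\delta)\sqrt N$ and $\sigma=\exp(-N^{\varepsilon/100})$.*

*(a) For every Krylov method with $K\le N^{1/2-\varepsilon}$ products, the record on input $X+\sigma W$ is uninformative, and identification fails.*

*(b) There is a constant $C$ such that, if $CN(\log N)/k\le K<N/2$, then the record of some Krylov method with $K$ products admits a reliable test.*

The proof is in Appendices A and B. When $k$ is of order $\sqrt N$, part (b) needs $O(\sqrt N\log N)$ products. The exponent in part (a) therefore cannot be improved.

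### B. The Principal Eigenspace

Let $\mathcal O_{m,b}$ consist of the $m$ largest and $m$ smallest eigenvalues of $B$, with their unit eigenvectors. Each eigenvector has a nonnegative first entry, and every number is rounded down to a multiple of $2^{-b}$. No noise is added to the graph.

**Theorem 2.** *Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/10)$. Let $1\le m\le N^{1/4-\varepsilon}$ and $0\le b\le N^{\varepsilon/400}$.*

*(a) If $k\le(1-\delta)\sqrt N$, then $\mathcal O_{m,b}$ is uninformative, and identification fails.*

*(b) If $k\ge(1+\delta)\sqrt N$, then thresholding the largest eigenvalue is reliable.*

Part (b) is the known eigenvalue transition. Part (a) is deduced in Appendix C by showing that the Lanczos record determines $\mathcal O_{m,b}$ with high probability.

### C. The Number of Eigenvectors in a Weighted Graph

Now suppose that the residuals matrix is $W$ under $\mathcal H_0$ and $H+W$ under $\mathcal H_1$. Define

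$$\beta=\frac1{(1-\theta)^2}-1,\qquad \kappa(\beta)=\frac{\beta-\log(1+\beta)}2,\qquad m_*=\frac{k\log(N/k)}{\kappa(\beta)} .$$

**Theorem 3.** *Fix $\delta,\alpha\in(0,1)$, and let $\log^8N\le k\le(1-\delta)\sqrt N$. In the Gaussian model, observe all the eigenvalues and the $m$ leading eigenvectors exactly. If $m\le(1-\alpha)m_*$, no test is reliable. If $m\ge(1+\alpha)m_*$, a reliable test exists.*

For $k=o(\sqrt N)$ we have $m_*\sim(N/k)\log(N/k)$. The proof, in Appendix D, shows that the eigenvectors behave like a basis for the span of $m$ independent samples with covariance $I+\beta vv^T$. Each eigenvector thus counts as one sample in a sparse principal component problem.

## V. Implications for Detection Algorithms

Theorem 2 covers the spectral norm, chi-squared and $L_1$ norm statistics of [1], as well as clustering or exhaustive search in the eigenspace, whenever they are computed from $\mathcal O_{m,b}$. In this background, none has a lower asymptotic threshold than the spectral norm. This is consistent with the gains reported in [1], which were measured in sparse graphs, chiefly with uneven degrees. Sparse principal component analysis of the full matrix is not covered.

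Nonlinear processing can help if it is applied at an earlier stage. The message passing algorithm of Deshpande and Montanari [16] applies entrywise nonlinearities *between* its iterations, and finds cliques of size $(1+\delta)\sqrt{N/e}$. By Theorem 1, no processing applied *after* a Krylov computation with $N^{1/2-\varepsilon}$ products can match it. For cliques between $(1+\delta)\sqrt{N/e}$ and $(1-\delta)\sqrt N$, the spectral summary discards a signal that can be found efficiently.

## VI. Conclusion

For cliques in $G(N,1/2)$, the spectral norm gives the exact detection threshold of the principal eigenspace, up to dimension $N^{1/4-\varepsilon}$ and at finite precision. Theorem 3 suggests that this persists up to dimension of order $\sqrt N\log N$. We have proved that only for Gaussian weights, because our argument for graphs reaches $m$ eigenvectors through about $N^{1/3}m^{2/3}$ Lanczos steps. Other edge densities, uneven degrees, and residuals formed from estimated degrees also remain open.

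## Appendix A. Proof of Theorem 1

For part (a) we may add queries and assume $K=\lfloor N^{1/2-\varepsilon}\rfloor$. Put

$$s=K/N,\qquad \gamma=\varepsilon/100,\qquad \eta=N^\gamma\sqrt s .$$

Then $\sigma=e^{-N^\gamma}$ and $k\eta^2=o(1)$. We write $Y\prec y$ if, for all fixed $a,d>0$, we have $\Pr(|Y|>N^ay)\le N^{-d}$ for large $N$, uniformly in all indices.

Let $U=(q_1,\dots,q_K)$ and $P=UU^T$. The responses reveal the projection of the input onto

$$\mathcal V=\{YU^T+UY^T:Y\in\mathbb R^{N\times K}\}.$$

This projection is $\Pi Y=PY+YP-PYP$.

For fixed $S$, let $\mathbb P_S$ be the law of the record on input $X+\sigma W$. Let $\mathbb Q_S$ be its law on the Gaussian input $H+W$. We include the null hypothesis as $S=\emptyset$. In that case $k=0$, $H=0$ and $v=\mathbf 1/\sqrt N$.

Each query reveals the projection of the input onto a subspace determined by the past. By induction, under $\mathbb Q_S$ the component of $W$ orthogonal to $\mathcal V$ is standard Gaussian given the record. Hence *the likelihood ratio of two record laws is the ratio of the densities of the projected inputs, computed as though $\mathcal V$ were fixed*.

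**Lemma 1.** *Under $\mathbb Q_S$, we have $|U^Tv|\prec\sqrt s$.*

*Proof.* Let $y_j=\sqrt N\,w_j^Tv$. For odd $j$, $y_j\prec1$. The vector $w_{2t}$ is the normalization of $g+k(q_t^Tv)v^\perp$. Here $g$ is standard Gaussian on the complement of the current basis, and $v^\perp$ is the projection of $v$ onto that complement. The length before normalization is at least $(1-\delta/2)\sqrt N$ with probability $1-e^{-cN}$. On this event,

$$y_{2t}=z_t+\theta_t\sqrt N\,q_t^Tv,\qquad z_t\prec1,\qquad 0\le\theta_t\le\frac{1-\delta}{1-\delta/2}.$$

The queries are orthonormal and lie in the span of the $w_j$, so $\sqrt N|U^Tv|\le|y|$. Taking norms and rearranging gives $|y|\prec\sqrt K$. ∎

Let $\Omega_S=\{|U^Tv|\le\eta\}$, so that $\mathbb Q_S(\Omega_S)\to1$. On input $Y$, the density of $\mathbb Q_S$ with respect to $\mathbb Q_\emptyset$ is

$$G_H=\exp\left(\langle H,\Pi Y\rangle-\tfrac12|\Pi H|^2\right).$$

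Take a second set $S'$, and let $j=|S\cap S'|$. Then $G_HG_{H'}=G_{H+H'}e^{\langle\Pi H,\Pi H'\rangle}$, and

$$\langle\Pi H,\Pi H'\rangle=kj\,v^TPv'-\tfrac12k^2(v^TPv')^2 .$$

Since $G_{H+H'}$ has mean 1,

$$\mathbb E_{\mathbb Q_\emptyset}\left[G_HG_{H'}\mathbf 1_{\Omega_S\cap\Omega_{S'}}\right]\le e^{jk\eta^2}.\tag{1}$$

For independent uniform $S,S'$ and $t\ge0$, the overlap satisfies

$$\mathbb E\,e^{tj}\le\exp\left((e^t-1)k^2/N\right).\tag{2}$$

Thus the average of $G_H\mathbf 1_{\Omega_S}$ over $S$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It follows that

$$d_{\rm TV}(\mathbb E_S\mathbb Q_S,\mathbb Q_\emptyset)\to0.\tag{3}$$

A fixed $k$-set meets a uniform $S$ in at least $\alpha k$ vertices with probability at most $2^k(k/N)^{\alpha k}$. By (1) and Cauchy–Schwarz, an estimate achieves this overlap under $\mathbb Q_S$ with average probability at most

$$o(1)+\left(e^{k^2\eta^2}2^k(k/N)^{\alpha k}\right)^{1/2}=o(1).$$

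Part (a) now follows from the next statement, which is proved in Appendix B.

**Proposition 1.** *Uniformly in $S$ with $|S|\le(1-\delta)\sqrt N$, including $S=\emptyset$, we have $d_{\rm TV}(\mathbb P_S,\mathbb Q_S)\to0$.*

For part (b), query a uniformly random frame $U$ independent of the input. Use the maximum of $v'^T(X+\sigma W)Pv'$ over normalized indicators $v'$ of $k$-sets. Since $K\ge Ck\log N$, with high probability all of these satisfy $K/(2N)\le|Pv'|^2\le2K/N$.

Under $\mathcal H_0$, Hoeffding's inequality and a union bound show that the maximum is $O(\sqrt{Kk(\log N)/N})$. Under $\mathcal H_1$, the value at $v$ has conditional mean $(k-1)|Pv|^2$ and variance $O(K/N)$. These bounds separate when $Kk/N\ge C\log N$. This completes the proof.

## Appendix B. Proof of Proposition 1

### A. A Formula for the Likelihood Ratio

The coordinates $\xi_e$ of $X+\sigma W-H$ are independent. Let $\mathcal D$ consist of the diagonal coordinates and those within $S\times S$. On $\mathcal D$, the variable $\xi_e$ is deterministic apart from $\sigma W_e$. Elsewhere it is a fair sign plus $\sigma W_e$. Define

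$$\psi_e(z)=e^{-z^2/2}\,\mathbb E\,e^{z\xi_e}.$$

Let $M$ be the projection onto $\mathcal V$ of the input minus $H$, so that $M=\Pi W$ under $\mathbb Q_S$. Tilt the law of $\xi$ by $e^{\langle M,\xi\rangle}$ and apply Fourier inversion on $\mathcal V$. This gives

$$L:=\frac{d\mathbb P_S}{d\mathbb Q_S}=\mathbb E_\Theta\prod_e\psi_e(M_e+i\Theta_e),\tag{4}$$

where $\Theta$ is standard Gaussian on $\mathcal V$. The integral converges absolutely because $\sigma>0$. It suffices to prove that $L\to1$ in $\mathbb Q_S$-probability.

When all $|Z_e|<1$, put $F(Z)=\sum_e\log\psi_e(Z_e)$. Its gradient $F'(Z)$ is $\sigma^2Z$ plus the matrix with entries $\tanh Z_{ab}-Z_{ab}$ outside $\mathcal D$, and $-Z_{ab}-\mathbf 1\{a=b\in S\}$ on $\mathcal D$.

### B. Typical Frequencies

**Lemma 2.** *Under $\mathbb Q_S$, the matrix $Z=M+i\Theta$ satisfies*

$$\max_a|U_a|+\max_e|Z_e|\prec\sqrt s,\qquad |F(Z)|+|\Pi F'(Z)|\prec N^{-\varepsilon/2}.$$

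*Proof.* Write $Z=\Pi(W+iW')$, with $W'$ an independent GOE matrix. Query $t$ adds the subspace

$$\{q_tz^T+zq_t^T:z\perp q_1,\dots,q_{t-1}\}.$$

Given the past, the projections of $W$ and $W'$ onto this subspace are independent standard Gaussians. Interpolate them by Brownian motions over the time interval $[t-1,t]$. We obtain a process that starts at 0, ends at $Z$, and satisfies

$$dZ=q_t\,d\zeta^T+d\zeta\,q_t^T .$$

The real and imaginary parts of $d\zeta$ are independent, with a common covariance rate at most $I$. By Itô's formula, holomorphic functions of the process are local martingales. We use the standard fact that a continuous scalar or vector local martingale, started at 0 and with total quadratic variation $\prec y^2$, has supremum $\prec y$.

The joint law of the queries and the process is invariant under orthogonal maps fixing $v$. Put $\omega_t=N^{-1/2}+|q_t^Tv|$. Invariance gives $\|q_t\|_\infty\prec\omega_t$, and Lemma 1 gives $\sum_t\omega_t^2\prec s$. Hence $|U_a|\prec\sqrt s$. Moreover, at all times,

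$$|Z_{ab}|+|(Zv)_a|\prec\sqrt s,\qquad\|Z\|\prec\sqrt N,\qquad\sum_a|(Z^2)_{aa}|^2\prec NK.\tag{5}$$

The first bound holds because the quadratic variations are $\prec\sum_t\omega_t^2$. The second holds at integer times because $\|\Pi Y\|\le3\|Y\|$, and the change within one step is $\prec\sqrt N$. For the third, the vector $((Z^2)_{aa})_a$ has quadratic variation rate at most $C(|Zq_t|^2+\max_a|Z_a|^2)\prec N$.

We next show that, at any fixed time and for every $t$,

$$|F'(Z)q_t|^2\prec\sqrt N\,\omega_t^2 .\tag{6}$$

Fix a vertex $a$, and put $x=Ze_a$ and $q=q_t$. Let $x'$ and $q'$ be their components orthogonal to $v$ and $e_a$. Since $|v_a|\le1/\sqrt2$, we have $|x-x'|\prec\sqrt s$ and $|q-q'|\prec\omega_t$. Applying invariance to $Zq$, and using $|Zv|\prec\sqrt K$, gives $(Zq)_a\prec1+\sqrt K|v_a|$. With the bilinear dot product, therefore,

$$x'\cdot q'\prec1+\sqrt K|v_a|,\qquad x'\cdot x'\prec|(Z^2)_{aa}|+s .$$

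The law of $(x',q')$ is unchanged by a uniformly random rotation of the complement of $v$ and $e_a$. Under this rotation, the sum $\sum_b(x'_b)^3q'_b$ has mean $O(|x'\cdot x'|\,|x'\cdot q'|/N)$, and its gradient on the rotation group is $\prec s\sqrt K$. The sum $\sum_{b\in S}x'_bq'_b$ has mean $O(k|x'\cdot q'|/N)$ and gradient $\prec\sqrt{ks}$. The Poincaré inequalities on $SO(n)$ state that

$$\|f-\mathbb Ef\|_{L^p}\le C_p\,n^{-1/2}\|\nabla f\|_{L^p}.$$

Applying them, and then restoring the removed components, gives

$$\sum_bx_b^3q_b\prec\frac{(|(Z^2)_{aa}|+s)(1+\sqrt K|v_a|)}N+s^{3/2}\sqrt N\,\omega_t,$$

$$\sum_{b\in S}x_bq_b\prec\frac kN(1+\sqrt K|v_a|)+\sqrt{ks}\,\omega_t .$$

Let $Z^{\circ3}$ be the entrywise cube, and let $I_S$ be the coordinate projection onto $S$. Square these bounds and sum over $a$. By (5) and $|(Z^2)_{aa}|\prec K$,

$$|Z^{\circ3}q|^2\prec s+N^2s^3\omega_t^2,\qquad|I_SZI_Sq|^2\prec\frac{k^2(k+K)}{N^2}+k^2s\,\omega_t^2 .$$

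Also $|I_Sq|^2\prec k\omega_t^2$. Taylor expansion gives

$$F'(Z)=-\tfrac13Z^{\circ3}-I_SZI_S-I_S+R,\qquad\|R\|\prec Ns^{5/2}+ks^{3/2}+\sqrt s\prec\sqrt s .$$

Since $k,K\le\sqrt N$ and $\omega_t^2\ge1/N$, this proves (6).

The quadratic variation rate of $F(Z)$ is at most $C|F'(Z)q_t|^2$. This rate is polynomially bounded while the entries of $Z$ are small, so Fubini's theorem allows (6) to be integrated over time. The total is $\prec\sqrt Ns\le N^{-\varepsilon}$, which bounds $F(Z)$. Finally, $|\Pi F'(Z)|^2\le C\sum_t|F'(Z)q_t|^2$, and (6) applies at the final time. ∎

### C. Frequencies Near the Lattice

The characteristic function of a sign has modulus 1 on $\pi\mathbb Z$. We must therefore understand the matrices in $\mathcal V$ that lie near this lattice. Write $\|x\|_\pi$ for the Euclidean distance from $x$ to the vectors with entries in $\pi\mathbb Z$. Put

$$\ell=\lceil KN^{2\gamma}\rceil,\qquad\mathcal E=N^{1+3\gamma}K,\qquad\text{so that }\eta^2\mathcal E=o(N).$$

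Fix a partition of $V$ into blocks with sizes between $\ell$ and $2\ell$.

**Lemma 3.** *With $\mathbb Q_S$-probability $1-o(1)$, we have $\|Ux\|_4^4\le C|x|^4/N$ for all $x$, and the following holds. If $I$ is a union of blocks, $I'\subset I$, $|I'|\ge\frac34|I|$ and $|x|\le\sigma^{-6}$, then*

$$\|U_I\|^2\le C\frac{|I|}N,\qquad\|U_{I'}x\|_\pi^2\ge c\frac{|I|}N\min(|x|^2,N).\tag{7}$$

*Proof.* Under $\mathbb Q_\emptyset$ the frame is uniform, so we may write $U=G(G^TG)^{-1/2}$ with $G$ a standard Gaussian matrix. Except with probability $e^{-c\ell}$, the singular values of $G$ lie in $[\sqrt N/2,2\sqrt N]$, and $\|G_I\|\le C\sqrt\ell$ for every block. Chevet's inequality gives $\mathbb E\|G\|_{2\to4}\le C(N^{1/4}+\sqrt K)$. Gaussian concentration then gives the fourth moment bound, with failure probability $e^{-c\sqrt N}$.

For fixed $y$, a row of $G$ satisfies $\|G_a\cdot y\|_\pi\ge c\min(|y|,1)$ with probability at least $0.9$. At least half the rows of a block do so, except with probability $e^{-c\ell}$. The set $N^{-1}\le|y|\le\sigma^{-6}$ has an $N^{-3}$-net of size $e^{CKN^\gamma}=e^{o(\ell)}$. The property therefore holds throughout this set, for every block. It extends to smaller $y$ by homogeneity. This implies (7).

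The total failure probability under $\mathbb Q_\emptyset$ is $e^{-c\ell}$. We transfer it to $\mathbb Q_S$ on the event $|U^Tv|^2\le N^\gamma s$, which has probability $1-o(1)$ by Lemma 1. As in (1), the second moment of $G_H$ on this event is at most $e^{KN^\gamma}$. Cauchy–Schwarz completes the proof. ∎

Taking $x$ small in (7) shows that all singular values of $U_{I'}$ are of order $\sqrt{|I|/N}$.

**Lemma 4.** *Assume (7). Suppose that $\Theta\in\mathcal V$ satisfies $|\Theta|\le\sigma^{-2}$ and $\sum_{e\notin\mathcal D}\|\Theta_e\|_\pi^2\le\mathcal E$. Then $\Theta=YU^T+UY^T$ for some $Y$ with $\|Y\|_F\le\sigma^{-3}$ and*

$$\sum_a\min(|Y_a|^2,N)\le C\mathcal E .$$

*Proof.* Since $|\mathcal D|\le2N$, there is a symmetric $D$ with $\|D\|_F^2\le C\mathcal E$ such that $\Theta+D$ has entries in $\pi\mathbb Z$. Start with the representation given by $Y^0=(I-P/2)\Theta U$, for which $\|Y^0\|_F\le2\sigma^{-2}$.

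Call a block *good* if its rows of $D$ have total squared norm at most $N^{1-3\gamma}$. Let $V'$ be the union of the good blocks. The remaining blocks contain $O(K^2N^{8\gamma})=o(N)$ vertices.

*Step 1: integer near-relations among the rows of $U$.* Let $I$ be a union of one or two good blocks. Let $R$ be the orthogonal projection in $\mathbb R^I$ onto the range of $U_I$, and let $R^\perp$ be the complementary projection. Put $r=N^\gamma$ and $\Sigma=r^2(R^\perp+\sigma^8R)$. We claim that

$$\sum_{\nu\in\mathbb Z^I\setminus\{0\}}e^{-2\pi^2\nu^T\Sigma\nu}=o(1).\tag{8}$$

For $|\nu|\le\sigma^{-5}$, write $\pi R\nu=U_Ix$. Then $\|U_Ix\|_\pi\le\pi|R^\perp\nu|$, so (7) gives $|R^\perp\nu|^2\ge c\min(|\nu|^2,\ell)$. These terms sum to at most

$$\sum_{\nu\ne0}e^{-cr^2|\nu|^2}+e^{C\ell N^\gamma-cr^2\ell}=o(1).$$

For larger $\nu$, use $\nu^T\Sigma\nu\ge\sigma^8|\nu|^2$. Their sum is at most $\sigma^{-5|I|}e^{-\sigma^{-2}}=o(1)$. This proves (8).

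Draw $\lambda\in\mathbb Z^I$ with weight $\exp(-\lambda^T\Sigma^{-1}\lambda/2)$, and extend it by zeros to $V$. Poisson summation and (8) give, uniformly in $y$,

$$\mathbb E\,e^{y\cdot\lambda}=(1+o(1))\,e^{y^T\Sigma y/2}.$$

Thus $y\cdot\lambda$ has second moment $(1+o(1))y^T\Sigma y$ and fourth moment $O((y^T\Sigma y)^2)$. By the Paley–Zygmund and Markov inequalities, some $\lambda$ satisfies

$$|(Y^0)^T\lambda|\ge cr\|R^\perp Y^0_I\|_F,\quad|D\lambda|\le Cr\|D_I\|_F,\quad|U^T\lambda|\le\sigma^3,\quad|\lambda|\le N .$$

The vector $(\Theta+D)\lambda$ lies in $\pi\mathbb Z^N$. Therefore

$$\|U(Y^0)^T\lambda\|_\pi\le|D\lambda|+2\sigma=o(\sqrt N).$$

Applying (7) with all rows gives $|(Y^0)^T\lambda|\le C(|D\lambda|+\sigma)$. Hence

$$\|R^\perp Y^0_I\|_F^2\le C(\|D_I\|_F^2+1).\tag{9}$$

*Step 2: combining the blocks.* Let $I_0$ be the good block that minimizes $\|D_{I_0}\|_F$. For each good block $I_j$, including $I_0$, the least squares fit in (9) provides a $K\times K$ matrix $T_j$ with

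$$\|(Y^0-UT_j)_{I_0\cup I_j}\|_F^2\le C(\|D_{I_j}\|_F^2+1).$$

A bound of the same form follows for $\|U_{I_0}(T_j-T_0)\|_F^2$. It also holds for $\|U_{I_j}(T_j-T_0)\|_F^2$, because $U_{I_0}$ and $U_{I_j}$ have comparable singular values. Put $Y^1=Y^0-UT_0$ and $T=T_0+T_0^T$. Summing over blocks gives

$$\|Y^1_{V'}\|_F^2\le C\mathcal E,\qquad\Theta=Y^1U^T+U(Y^1)^T+UTU^T .$$

We also have $\|T_0\|_F\le C\sqrt N\sigma^{-2}$.

*Step 3: the remaining term.* Apply (7) to row $a$ of $\Theta$, restricted to the columns in $V'$. This gives

$$\min(|Y^1_a+TU_a|^2,N)\le C\left(|D_a|^2+|Y^1_{V'}U_a|^2\right).\tag{10}$$

The right side sums over $a$ to $O(\mathcal E)$. It follows that $\sum_{a\in V'}\min(|TU_a|^2,N)\le C\mathcal E$. Only $O(\mathcal E/N)=o(N)$ terms are truncated. The lower singular value bound on the other rows gives $\|T\|_F^2\le C\mathcal E$.

Set $Y=Y^1+UT/2$. Then $\Theta=YU^T+UY^T$ and $\|Y_{V'}\|_F^2\le C\mathcal E$. Repeat (10) with $(Y,0)$ in place of $(Y^1,T)$, and sum over all $a$. ∎

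### D. Evaluation of the Integral

Let $\mathcal T$ be the set of $\Theta\in\mathcal V$ with $\max_e|\Theta_e|\le\eta$ and $|F|+|\Pi F'|\le N^{-\gamma}$ at $M+i\Theta$. With $\mathbb Q_S$-probability $1-o(1)$, the record has the following properties:

- the conclusions of Lemma 3 hold;
- $|U_a|\le\eta$ and $|M_e|\le\eta$ for all $a$ and $e$;
- $\mathcal T$ has Gaussian measure $1-o(1)$.

Fix such a record. The contribution of $\mathcal T$ to (4) is $1+o(1)$. We show that the rest is $o(1)$.

Let $d\Theta$ denote Lebesgue measure on $\mathcal V$ multiplied by $(2\pi)^{-\dim\mathcal V/2}$. With respect to $d\Theta$, the modulus of the integrand is $h(\Theta)=\prod_eh_e(\Theta_e)$, where

$$h_e(u)=\psi_e(M_e)\,|\varphi_e(u)|$$

and $\varphi_e$ is the characteristic function of the tilted $\xi_e$. On $\mathcal D$, we have $|\varphi_e(u)|=e^{-\sigma^2u^2/2}$. Elsewhere there is the additional factor

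$$\left(1-\frac{\sin^2u}{\cosh^2M_e}\right)^{1/2}\le e^{-c\|u\|_\pi^2}.$$

Also $\prod_e\psi_e(M_e)\le e^N$. Define the upper envelope $\hat h_e(u)=\max\{h_e(u),\psi_e(M_e)e^{-u^2}\}$, and put $\hat h=\prod_e\hat h_e$. For $|u|\le1/2$, we have $\hat h_e(u)=h_e(u)$.

*Small rows.* For a large constant $C_0$ and a small constant $\tau$, let $\mathcal R$ be the set of $\Theta\in\mathcal V$ with $|\Theta|^2\le C_0\mathcal E$ and all row norms at most $2\tau\sqrt N$. It contains $\mathcal T$. Put $g_e(u)=\log\hat h_e(u)+u^2/2$. For $|u|\le\eta$ and every real $d$,

$$g_e(u+d)\le g_e(u)+g_e'(u)d+C(\eta+\mathbf 1_{e\in\mathcal D})d^2+C|d|^3.\tag{11}$$

For $|u+d|\le1/2$, this is Taylor's theorem. Otherwise $|d|\ge1/4$, and it follows from $g_e(u+d)\le g_e(0)+(u+d)^2/2$.

Take $\Theta\in\mathcal R$ and $\Theta^0\in\mathcal T$, and put $\Delta=\Theta-\Theta^0$. Then $\Delta=\Delta P+P\Delta-P\Delta P$. The bound on the rows of $U$ gives

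$$\sum_{e\in\mathcal D}\Delta_e^2\le C(k+1)\eta^2|\Delta|^2=o(|\Delta|^2).$$

The rows of $\Delta P$ and $P\Delta P$ lie in the range of $U$. Their norms are at most $3\tau\sqrt N$ and $\eta\|\Delta\|_F=o(\sqrt N)$, respectively. Lemma 3 then gives $\sum_e\Delta_e^4\le C\tau^2|\Delta|^2$, so $\sum_e|\Delta_e|^3\le C\tau|\Delta|^2$.

Choose $\tau$ small and sum (11). With $\rho$ the distance from $\Theta$ to $\mathcal T$, we obtain

$$\hat h(\Theta)\,e^{|\Theta|^2/2}\le\exp(1+\rho+\rho^2/8)\qquad\text{on }\mathcal R .$$

Gaussian concentration gives $\Pr(\rho>t)\le e^{-t^2/2}$. The right side therefore has bounded second moment. By Cauchy–Schwarz,

$$\int_{\mathcal R}\hat h\,d\Theta\le C,\qquad\int_{\mathcal R\setminus\mathcal T}h\,d\Theta=o(1).\tag{12}$$

*Frequencies that are very large or far from the lattice.* The region $|\Theta|>\sigma^{-2}$ contributes at most $e^N(2/\sigma)^{NK}e^{-\sigma^{-2}/4}=o(1)$. Within $|\Theta|\le\sigma^{-2}$, the region where $\sum_{e\notin\mathcal D}\|\Theta_e\|_\pi^2>\mathcal E$ contributes at most $e^N\sigma^{-2NK}e^{-c\mathcal E}=o(1)$.

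*A few large rows.* Every remaining $\Theta$ has a representation as in Lemma 4. Let $J=\{a:|Y_a|>\tau\sqrt N\}$ and $j=|J|$, so that $j=o(N)$. Delete these rows from $Y$, replacing them by zeros, to obtain $Y^\flat$. Put $\Theta^\flat=Y^\flat U^T+U(Y^\flat)^T$.

We have $\|Y^\flat\|_F^2\le C\mathcal E$ and $|Y^\flat U_a|^2\le C\eta^2\mathcal E=o(N)$. Hence the unit ball of $\mathcal V$ about $\Theta^\flat$ lies in $\mathcal R$. The case $J=\emptyset$ is therefore covered by (12).

Fix a nonempty $J$. For $a\in J$, (7) gives

$$\sum_{b\notin J\cup S}\|\Theta_{ab}\|_\pi^2\ge c\tau^2N-o(N).$$

On the unit ball about $\Theta^\flat$, by contrast, the coordinates touching $J$ have total square $o(Nj)$.

Let $\mathcal V_J\subset\mathcal V$ be the subspace generated by matrices $Y$ supported on the rows in $J$. It has dimension at most $Kj$, and its elements vanish on the coordinates not touching $J$. Consequently,

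$$h(\Theta)\le e^{-cNj}\,\hat h(\Theta')$$

for every $\Theta'$ in the coset $\Theta+\mathcal V_J$ within distance 1 of $\Theta^\flat$. The part of the coset with $|\Theta|\le\sigma^{-2}$ has at most $\sigma^{-2Kj}$ times the volume of this unit ball.

Integrate over cosets and use (12). The frequencies with this set $J$ contribute at most $C\sigma^{-2Kj}e^{-cNj}$. There are at most $N^j$ sets of size $j$, and $KN^\gamma=o(N)$. The sum over nonempty $J$ is thus $o(1)$.

We conclude that $L=1+o(1)$, which proves Proposition 1.

## Appendix C. Proof of Theorem 2

For part (b), the matrix $X$ is a null matrix plus $H$, up to a term of norm $O(\sqrt k)$ supported on $S\times S$. For $k\le3\sqrt N$, apply the transition stated in Section III. For larger $k$, use $v^TXv=k-1$.

For part (a), use the results of Appendix A with $\varepsilon/2$ in place of $\varepsilon$. Thus $\sigma=\exp(-N^{\varepsilon/200})$. Run the Lanczos iteration twice on $\tilde X=X+\sigma W$, from independent uniform starting vectors, for $n=\lfloor\frac12N^{1/2-\varepsilon/2}\rfloor$ steps each. Together these runs form a Krylov method. By (3) and Proposition 1, their record under either hypothesis is within $o(1)$ in total variation of the record for the GOE.

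We treat the upper end of the spectrum. The lower end follows by applying the same argument to $-\tilde X$. Three facts about the GOE will be used.

- Its Lanczos matrix has independent diagonal entries $\mathcal N(0,2)$ and off-diagonal entries $\chi_{N-1},\chi_{N-2},\dots$ [17].
- Its $i$th eigenvalue differs from the corresponding semicircle quantile by $\prec N^{-1/6}\min(i,N+1-i)^{-1/3}$ [18].
- All its eigenvalue gaps exceed $N^{-2}$ with probability $1-o(1)$ [19].

*Convergence.* For one run, let $q_1,\dots,q_{n+1}$ be the Lanczos vectors and $T$ the $n\times n$ tridiagonal matrix. The eigenvalues of $T$ are the Ritz values. Its eigenvectors, expanded in the $q_t$, are the Ritz vectors. Let $T'$ be the block of $T$ with indices above $n/2$, and put $g=n/(8\sqrt N)$.

For the GOE, $T'$ is a principal submatrix of the tridiagonal model of size $N-\lfloor n/2\rfloor$. Hence, with high probability, $\|T\|$ and all Lanczos coefficients are at most $3\sqrt N$, and

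$$\lambda_{\max}(T')\le2\sqrt N-3g.$$

These are properties of the record, so they also hold with high probability for $\tilde X$.

For $x\ge2\sqrt N-2g$, the matrix $x-T'$ is positive definite, with condition number $O(N/n)$. For a positive definite tridiagonal $Y$ with condition number $\varkappa$, it is known [20] that

$$|(Y^{-1})_{ij}|\le C\|Y^{-1}\|e^{-|i-j|/\sqrt\varkappa}.$$

The entries of $(x-T')^{-1}$ at distance at least $n/5$ from the diagonal are therefore at most $\sigma^2$. This has two consequences.

First, an eigenvector of $T$ with eigenvalue at least $2\sqrt N-2g$ has last coordinate $O(\sqrt N\sigma^2)$. Its Ritz vector has residual at most $\sigma$ for the input matrix.

Second, let $y$ be a unit eigenvector of the input with eigenvalue $x\ge2\sqrt N-2g$. The numbers $q_t^Ty$ satisfy the Lanczos recurrence and are bounded by 1. They are thus $O(\sqrt N\sigma^2)$ near $t=3n/4$. With high probability, $|q_1^Ty|\ge N^{-3}$ throughout a fixed eigenbasis of the input. Truncating the sequence at $3n/4$ gives an approximate eigenvector of $T$, and shows that $x$ is within $\sigma$ of a Ritz value.

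For the GOE, the leading $m+1$ eigenvalues exceed $2\sqrt N-g/2$, because $m^{2/3}N^{-1/6}\le N^{-2\varepsilon/3}$ and $g$ is of order $N^{-\varepsilon/2}$. The gap bound now gives two more properties of the record, each with high probability:

- in each run, the leading $m+1$ Ritz values $\mu_i$ exceed $2\sqrt N-g$ and are separated by at least $N^{-3}$;
- the leading $m$ Ritz vectors of the two runs agree, up to sign, within $N^4\sigma$.

Both properties transfer to $\tilde X$.

*Multiplicity.* Group the eigenvalues of $\tilde X$ into clusters by joining neighbors at distance less than $N^{-4}$. These clusters do not depend on the starting vectors. For $i\le m$, the two consequences above show that the $i$th cluster lies within $\sigma$ of $\mu_i$.

The $i$th Ritz vector equals $p(\tilde X)q_1$, where $p(x)$ is proportional to $\prod_{j\ne i}(x-\mu_j)$. On the cluster, $p$ is constant up to relative error $O(N^4\sigma)$. The Ritz vector is therefore, up to sign and an error $N^C\sigma$, the normalized projection of $q_1$ onto the cluster's eigenspace.

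If that eigenspace has dimension at least 2, the projections of two independent starting vectors are parallel to within $N^{-2}$ with probability $O(N^{-2})$. Take a union bound over clusters. Since the two runs agree, each of the leading $m$ clusters is a single eigenvalue with high probability.

*Rounding.* The leading $m$ eigenpairs of $\tilde X$ are now within $N^C\sigma$ of the Ritz pairs. So are those of $X$, by the gap bound and $\|\sigma W\|\le3\sqrt N\sigma$.

For the GOE, every eigenvector entry and every eigenvalue has density $O(\sqrt N)$. For eigenvalues, this follows from the independent Gaussian multiple of the identity contained in $W$. The probability that any relevant number lies within $N^C\sigma$ of a rounding boundary is at most $N^{C'}2^b\sigma=o(1)$. These boundaries include 0, which fixes the sign convention.

The same therefore holds for the Ritz pairs of the GOE, and then for those of $\tilde X$. Under either hypothesis, $\mathcal O_{m,b}$ equals one fixed function of the record with probability $1-o(1)$. Theorem 1(a) completes the proof.

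## Appendix D. Proof of Theorem 3

By monotonicity, we may take $m=(1\pm\alpha)m_*$, up to rounding. Then $\beta$ is of order $\theta$, and $m$ is of order $N(\log N)/k$. In particular, $k=o(m)$, $m=o(N)$, and $m\beta^2$ is of order $k\log N$.

### A. Reduction to Independent Samples

Give the eigenvectors independent random signs, and let $U$ now denote the leading $m$ of them. Let $x_i$ be the $i$th eigenvalue divided by $\sqrt N$. Put $s_i=(1+\theta^2-\theta x_i)^{-1}$.

The function $(1+\theta^2-\theta x)^{-1}$ has semicircle average 1 and equals $1+\beta$ at $x=2$. Rigidity [18] transfers to $\mathcal H_1$ by the second moment bound of [5]. Hence, with high probability, the $s_i$ are bounded above and below, and

$$\sum_{i\le N}s_i=N+o(\sqrt N),\qquad\sum_{i\le m}(s_i-1-\beta)^2\le Cm\theta^2\left(\frac mN\right)^{4/3}=o(1).\tag{13}$$

The last step uses $k\ge\log^8N$.

Condition on $S$ and on such a spectrum. The eigenvector matrix has density proportional to $\exp(\frac12\theta N\sum_ix_i(u_i^Tv)^2)$ with respect to Haar measure. Thus $(\sqrt N\,u_i^Tv)_i$ is distributed as independent variables $z_i\sim\mathcal N(0,s_i)$, conditioned on $\sum_iz_i^2=N$.

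This conditioning multiplies the density of the first $m$ variables by

$$\frac{p_1\left(N-\sum_{i\le m}z_i^2\right)}{p_0(N)},$$

where $p_0$ and $p_1$ are the densities of $\sum_{i\le N}z_i^2$ and $\sum_{i>m}z_i^2$. By the local central limit theorem, the ratio tends to 1 in probability. Together with (13), this gives

$$d_{\rm TV}\left(\sqrt N\,U^Tv,\ \mathcal N(0,(1+\beta)I_m)\right)\to0.\tag{14}$$

Now let $Y$ have $m$ independent columns with law $\mathcal N(0,I+\beta vv^T)$. Let $\tilde U$ be a uniformly random orthonormal basis of their span. The vector $\tilde U^Tv$ is rotationally invariant. Its squared length is

$$\frac{(1+\beta)u}{1+\beta u},\qquad u\sim\mathrm{Beta}\left(\frac m2,\frac{N-m}2\right).$$

Since $m=o(N)$, the variable $u$ is within $o(1)$ of $\chi_m^2/N$ in total variation [21]. The denominator changes the scale by $O(\beta m/N)=o(m^{-1/2})$, which is negligible by the local central limit theorem. So (14) also holds for $\tilde U$.

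Both frames are invariant under orthogonal maps fixing $v$. Their laws are thus determined by those of $U^Tv$ and $\tilde U^Tv$, and are within $o(1)$ of each other in total variation.

### B. Detection Above $m_*$

Under $\mathcal H_0$, the frame $U$ is uniform. For any unit vector $v'$ and any $t>0$, it satisfies [22]

$$\Pr\left(N|U^Tv'|^2\ge(1+t)m\right)\le e^{-m\kappa(t)}.$$

Take $t=(1-\alpha/4)\beta$, and reject $\mathcal H_0$ if this event occurs for the normalized indicator of some $k$-set. Since $\kappa(t)\ge(1-\alpha/4)^2\kappa(\beta)$, a union bound over at most $(eN/k)^k$ sets makes the false alarm probability $o(1)$. The detection probability tends to 1 by (14) and $\beta\sqrt m\to\infty$.

### C. Impossibility Below $m_*$

Let $L_S$ be the likelihood ratio of $Y$ against standard Gaussian noise. For nonempty $I\subset S$, put $j=|I|$, $\rho=j/k$, and

$$Q_I=\frac{|Y^T\mathbf 1_I|^2}{j(1+\rho\beta)} .$$

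When $S$ is planted, $Q_I\sim\chi_m^2$. Let $\Omega_S$ be the event that $Q_I\le m+C\sqrt{km}$ for all such $I$. By a union bound, it has probability $1-o(1)$.

The second moment of $\mathbb E_S[L_S\mathbf 1_{\Omega_S}]$ is at most the average, over $S$ and $S'$, of $\mathbb E[L_{S'}\mathbf 1_{\Omega_S}]$ with $S$ planted. Put $I=S\cap S'$. Integrating out the rows outside $S$ turns $L_{S'}$ into

$$\exp\left(m\kappa(\rho\beta)+\tfrac12\rho\beta(Q_I-m)\right),\tag{15}$$

or into 1 if $I$ is empty.

If $\rho\le(k/N)^{\alpha/4}$, drop the indicator. The mean of (15) is

$$(1-\rho^2\beta^2)^{-m/2}\le e^{Cj\rho\log N}=e^{o(1)j}.$$

By (2), these overlaps contribute at most $1+o(1)$.

For larger $\rho$, convexity gives $\kappa(\rho\beta)\le\rho\kappa(\beta)$. On $\Omega_S$, expression (15) is then at most $(N/k)^{(1-\alpha)j}e^{Cj\sqrt{\log N}}$. An overlap of size $j$ has probability at most $(ek/(\rho N))^j$. These overlaps contribute at most $\sum_{j\ge1}(k/N)^{\alpha j/2}=o(1)$.

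The truncated likelihood ratio has mean $1-o(1)$ and second moment at most $1+o(1)$. Hence $Y$, and therefore $\tilde U$, is uninformative. By the reduction above, under $\mathcal H_1$ the spectrum and $U$ are within $o(1)$ in total variation of the spectrum together with an independent uniform frame. A reliable test would then give a reliable randomized test of the spectrum alone, contradicting [5]. This completes the proof.
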